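# EFx Budget-Feasible Allocations with the Optimal Nash Welfare Guarantee for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Nash welfare must be given up when indivisible goods are divided among $n$ agents with budgets, goods may remain unallocated, and the outcome has to be envy-free up to any good (EFx). Garbea, Gkatzelis, and Tan showed that three agents can keep a $1/171$ fraction of the maximum Nash welfare, and later work gave $1/2$ for every $n$. We prove that the optimal fraction is $2^{-(n-1)/n}$, which is about $0.63$ for three agents. More generally, for every $\alpha\in(0,1]$ some $\alpha$-EFx allocation keeps a $(1+\alpha)^{-(n-1)/n}$ fraction, and known examples show that this is tight for every $n$ and $\alpha$. These existence results hold for all monotone subadditive valuations and all downward-closed constraints, and no agent envies the unallocated goods. For additive valuations with budgets, we also give a fully polynomial scheme that turns any given allocation into an EF1 and $(1-\varepsilon)$-EFx allocation with a $(1-\varepsilon)2^{-(n-1)/n}$ fraction of its Nash welfare.

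## 1 Introduction

When goods cannot be split, there may be no useful allocation in which every agent likes her own bundle best. The literature therefore works with two relaxations. *Envy-freeness up to one good* (EF1) [4, 13] asks that envy disappear once a suitable good is removed from the envied bundle. *Envy-freeness up to any good* (EFx) [6] asks that it disappear whichever good is removed. For additive valuations without constraints, EF1 is compatible with maximizing the Nash social welfare (NSW), the geometric mean of the agents' values [6]. EFx is not, but its cost is known exactly. Caragiannis, Gravin, and Huang [5] showed that, if goods may be donated, a $2^{-(n-1)/n}$ fraction of the maximum NSW can always be kept, and that no larger fraction can be guaranteed.

Wu, Li, and Gan [14] introduced a model in which goods have costs and each agent must stay within a budget. The argument of [5] does not carry over to it, because that argument improves an allocation by merging parts of different bundles, and the merged bundle may be unaffordable. Garbea, Gkatzelis, and Tan [9] studied EFx and Nash welfare in this model. They obtained the optimal fraction $\sqrt{1/2}$ for two agents, and their main theorem gives a constant fraction, $1/171$, for three.

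Barman and Suzuki [3] later proved that every instance with subadditive valuations has a partial EFx allocation with half of the maximum NSW. An agent's value for the best affordable subset of a bundle is subadditive, so this gives $1/2$ for any number of agents with budgets. Lim and Teh [12] obtained the same fraction under downward-closed constraints, with fairness toward the donated goods as well. For the approximate notion $\alpha$-EFx, Feldman, Mauras, and Ponitka [8] obtained the fraction $1/(1+\alpha)$. Their result covers all $\alpha\le 1$ for unconstrained additive valuations, but only $\alpha\le 1/2$ for subadditive ones. To our knowledge, $1/2$ was thus the best guarantee under budgets for every $n\ge 3$ and every $\alpha\in(1/2,1]$.

**Our Results.** We find the optimal guarantee for every $n$ and every $\alpha$.

In Section 3 we consider monotone subadditive valuations with downward-closed constraints, which include arbitrary budgets. We show that there is always a feasible, possibly partial, $\alpha$-EFx allocation with at least a
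$$(1+\alpha)^{-(n-1)/n}$$
fraction of the maximum NSW, and in which no agent envies the unallocated goods (Theorem 3). The examples of [5, 8] show that this fraction cannot be improved. For exact EFx and three agents, the setting of the main theorem of [9], the guarantee rises from $1/2$ to the optimal $4^{-1/3}\approx 0.63$. For exact EFx the gain over $1/2$ is a factor $2^{1/n}$, which necessarily tends to one. For $1/2<\alpha<1$ the gain persists as $n$ grows, and the tradeoff of [8] extends to subadditive valuations on the whole range of $\alpha$.

In Section 4 we turn to computation, for additive valuations with budgets. Given any feasible allocation, we compute in fully polynomial time an allocation that is EF1 and $(1-\varepsilon)$-EFx and keeps a $(1-\varepsilon)2^{-(n-1)/n}$ fraction of its NSW (Theorem 4). The previous fraction for this task was $1/2-\varepsilon$ [12]. If no condition is placed on the unallocated goods, we reach the same fraction with exact EFx. This takes fully polynomial time when all agents have the same costs and the same budget, and pseudo-polynomial time otherwise.

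**Additional related work.** Our procedure builds on the trimming method of [5], in the form given in [8]: an agent without a bundle either takes a proper subset of some bundle or returns to what is left of her own. From [8] we also take the observation that an agent who leaves her own bundle gains a factor $1/\alpha$. The saving of one factor $1+\alpha$ in our last round parallels the untouched bundle of [5]. Trimmed goods are reused in the subadditive algorithm of [8], which extends work of Garg et al. [10], and in the two-agent procedure of [9]. Our new ingredient is to offer *in advance* every subset of a bundle that its owner values below a threshold. This lets trimmed goods be reused without creating EFx violations, and it can be applied recursively.

Our treatment of unallocated goods uses the minimal envied subsets of Chaudhury et al. [7]. Barman et al. [2] adapted these to budgets, and showed that computing an allocation that is EFx toward both the agents and the unallocated goods is NP-hard. The polynomial-time version of this step follows Hu, Mei, and Zhang [11] and Lim and Teh [12]. Leaving goods unallocated is unavoidable in our generality: even without constraints, complete EFx allocations need not exist for three subadditive agents [1].

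## 2 Preliminaries

An *instance* consists of a set $M$ of $m$ indivisible goods and a set $N=\{1,\dots,n\}$ of $n\ge2$ agents. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is monotone and subadditive, that is, $v_i(S)\le v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T\subseteq M$. She also has a family $\mathcal F_i$ of *feasible* sets, which contains $\emptyset$ and is closed under taking subsets.

An instance is *budgeted* if each $v_i$ is additive and $\mathcal F_i=\{S: c_i(S)\le B_i\}$, for a nonnegative additive cost function $c_i$ and a budget $B_i\ge0$. The model of [9, 14] is the case in which all agents have the same cost function.

An *allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of pairwise disjoint bundles with $X_i\in\mathcal F_i$. Thus allocations are always feasible, and they may be partial. The unallocated goods form the *charity*.

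**Definition 1 ($\alpha$-EFx).** Let $\alpha\in(0,1]$. An allocation $\mathbf X$ is *$\alpha$-EFx* if, for all agents $i\ne j$ and every $T\subsetneq X_j$ with $T\in\mathcal F_i$,
$$v_i(X_i)\ge \alpha\, v_i(T).$$
It is *EFx* if this holds with $\alpha=1$.

This is the condition imposed between agents in [2, 12]. The definition in [9] tests only the sets $T=S\setminus\{g\}$ with $g\in S\subseteq X_j$ and $S\in\mathcal F_i$, so Definition 1 implies it. The two definitions agree when all sets are feasible, as they are in Theorem 1 below. Hence both our positive and our negative results apply under either definition.

**Definition 2 (EF1).** An allocation $\mathbf X$ is *EF1* if, for all agents $i\neq j$, every nonempty $Y\subseteq X_j$ with $Y\in\mathcal F_i$ contains a good $g$ such that $v_i(X_i)\ge v_i(Y\setminus\{g\})$.

**Definition 3.** Agent $i$ *envies the charity* if some subset $T\in\mathcal F_i$ of the charity has $v_i(T)>v_i(X_i)$.

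**Definition 4.** The *Nash social welfare* of $\mathbf X$ is $\mathrm{NSW}(\mathbf X)=\big(\prod_{i\in N}v_i(X_i)\big)^{1/n}$. The allocation $\mathbf X$ is *$\rho$-efficient* if $\mathrm{NSW}(\mathbf X)\ge\rho\cdot\mathrm{NSW}(\mathbf A)$ for every allocation $\mathbf A$.

## 3 Instances Involving Any Number of Agents

We start with the limit on what can be achieved. The construction is essentially that of [5, 8], and we include it to record the dependence on both $n$ and $\alpha$.

**Theorem 1.** *For every $n\ge2$, $\alpha\in(0,1]$, and $\rho>(1+\alpha)^{-(n-1)/n}$, there is a budgeted instance with $n$ agents, in which all sets are feasible, such that no $\alpha$-EFx allocation is $\rho$-efficient.*

*Proof.* Choose $\beta\in(0,\alpha)$ with $(1+\beta)^{-(n-1)/n}<\rho$. All costs are zero. There are $n-1$ large goods, each worth $1$ to every agent. For each agent there is also a small good, worth $\beta$ to her and $0$ to the others. Giving every agent her small good, and giving $n-1$ of them a large good as well, yields the product $(1+\beta)^{n-1}\beta$.

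Let $\mathbf X$ be $\alpha$-EFx. Some agent receives no large good, so her value is at most $\beta<\alpha$. Hence no bundle contains a large good together with another good. Every agent therefore has value at most $1$, and the product of the values is at most $\beta$. So $\mathbf X$ has at most a $(1+\beta)^{-(n-1)/n}$ fraction of the maximum NSW. ∎

### 3.1 The Main Step: Procedure 1

Procedure 1 starts from an allocation $\mathbf A$. Agents without a bundle take turns choosing from a *menu*, which contains every proper subset of every bundle currently held. An agent who takes part of a bundle evicts its holder. An agent who finds nothing good enough returns to what is left of her own input bundle. The menu only shrinks, so nobody later finds a proper subset of a bundle that she would rather have chosen.

The difficulty is that $A_j$ may be trimmed until the remainder is worth little to agent $j$. By subadditivity, the trimmed goods are then valuable to her. Handing them back, however, would create a bundle from which the earlier agents never had a chance to choose. We therefore keep on the menu every subset of $A_j$ that $j$ values below a certain target, including subsets that contain trimmed goods. An inclusion-minimal set that reaches the target has only such sets as proper subsets, so it can be introduced without enlarging the menu. This minimal set then takes over the role of $A_j$.

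Targets are measured by *accounting functions*. An accounting function for agent $j$ is a nonnegative, monotone, subadditive function $w_j$ on the subsets of $A_j$ such that $w_j\le v_j$ and $w_j(A_j)>0$. For the existence results we take $w_j=v_j$. Other choices are needed only in Section 4.

The procedure maintains a set $H$ of *holders*, and each $i\in H$ holds a bundle $X_i$. An agent removed from $H$ gives up her bundle. For every agent $j$, holder or not, it also maintains a *reserve* $R_j$, a *fallback set* $W_j\subseteq R_j$, and a *target* $t_j$.

A held bundle is *attached* if it equals some $W_j$, and *detached* otherwise. The reserve $R_j$ is *occupied* if some agent holds $W_j$, and *vacant* otherwise. The menu $\mathcal O$ is determined by the current state and consists of:

- **(M1)** the proper subsets of the detached bundles;
- **(M2)** the proper subsets of the fallback sets $W_1,\dots,W_n$;
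- **(M3)** for each $j\in N$, the sets $T\subseteq R_j$ with $w_j(T)<t_j$.

**Procedure 1** (`EFx-nA`): $\alpha$-EFx allocation for $n$ agents

```
Input: α ∈ (0,1]; allocation A; accounting functions w_1, ..., w_n
 1  H ← ∅; for every j ∈ N: R_j ← A_j, W_j ← A_j, t_j ← w_j(A_j)
 2  loop
 3      p ← any agent in N \ H
 4      S ← a set on the menu, feasible for p, that maximizes v_p
 5      if α·v_p(S) ≤ t_p then S ← W_p                  ▷ p falls back
 6      if S is contained in a detached bundle X_q then
 7          remove q from H
 8      else
 9          j ← the agent with S ⊆ R_j
10          if R_j is occupied then remove the holder of W_j from H
11          else if |H| = n−1 then X_p ← S; return (X_1, ..., X_n)
12          else t_j ← t_j / (1+α)
13          if w_j(S) ≥ t_j then W_j ← S
14          else
15              t_j ← α·t_j
16              W ← an inclusion-minimal subset of R_j \ S with w_j(W) ≥ t_j
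17              R_j ← W; W_j ← W
18      X_p ← S; add p to H
```

A *round* is one iteration of the loop. Note that targets never increase and reserves never grow. Lemmas 1–5 use only that line 4 selects *some* set in $\mathcal O\cap\mathcal F_p$, a fact we rely on in Section 4.

**Lemma 1.** *Every round is well defined, and the following hold at the start of each round.*

1. *For every $j$, we have $W_j\subseteq R_j\subseteq A_j$ and $w_j(W_j)\ge t_j>0$.*
2. *The held bundles are nonempty, pairwise disjoint, and feasible for their holders. Detached bundles are disjoint from all reserves.*
3. *If $R_j$ is occupied, then $w_j(R_j)\ge(1+\alpha)t_j$.*

*Moreover, the bundles returned in line 11 form an allocation.*

*Proof.* The three properties hold after line 1. Suppose they hold at the start of a round. Then the reserves and the detached bundles are pairwise disjoint, and the only held bundle that can meet $R_j$ is $W_j$.

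Line 4 is well defined because $\emptyset\in\mathcal O\cap\mathcal F_p$. After line 5 we have
$$S\in\mathcal F_p\qquad\text{and}\qquad v_p(S)\ge t_p>0. \tag{1}$$
Indeed, if $p$ does not fall back, then $v_p(S)>t_p/\alpha\ge t_p$. If she does, then $S=W_p\subseteq A_p$ is feasible for her, and $v_p(W_p)\ge w_p(W_p)\ge t_p$. In particular, $S\neq\emptyset$. Every set on the menu and every fallback set lies in a reserve or in a detached bundle, so $S$ lies in exactly one of these.

If $S$ lies in a detached bundle, the round replaces that bundle by $S$, which is again detached. All three properties are preserved.

Now let $S\subseteq R_j$. If the procedure returns, then $R_j$ is vacant, so $S$ meets no held bundle. As $H\cup\{p\}=N$, the output is an allocation. Otherwise, when line 13 is reached, no held bundle meets $R_j$, and
$$w_j(R_j)\ge(1+\alpha)t_j. \tag{2}$$
If $R_j$ was occupied, this is property 3. If it was vacant, it follows from property 1, the monotonicity of $w_j$, and line 12.

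If $w_j(S)\ge t_j$, then $S$ becomes the fallback set of $j$ and is held by $p$. The properties are preserved by (1) and (2).

If $w_j(S)<t_j$, then subadditivity and (2) give
$$w_j(R_j\setminus S)\ge w_j(R_j)-w_j(S)>\alpha t_j,$$
where $t_j$ is the target before line 15. Hence the set $W$ in line 16 exists. The sets $W$ and $S$ are disjoint nonempty subsets of the old reserve. So the new reserve is vacant, $S$ is a detached bundle, and the properties are again preserved. ∎

The next lemma is the reason for including (M3) in the menu.

**Lemma 2.** *In each round, every proper subset of the set $S$ obtained after line 5 is on the menu of that round. The menu of each round contains the menus of all later rounds.*

*Proof.* The menu is closed under taking subsets, because each $w_j$ is monotone. The set $S$ is either on the menu or equal to $W_p$, and the first claim follows in both cases.

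For the second claim, let $\mathcal O$ be the menu of one round and let $T$ be on the menu of the next. There are three cases.

- If $T$ is of type (M3), then it was of type (M3) before, since reserves do not grow and targets do not increase.
- If $T$ is of type (M1), then it is a proper subset of $S$ or of an unchanged detached bundle. So $T\in\mathcal O$.
- If $T$ is of type (M2), then it is a proper subset of $S$, of an unchanged fallback set, or of the set $W$ from line 16. In the first two cases $T\in\mathcal O$. In the last, the minimality of $W$ gives $w_j(T)<t_j$ for the new target. Then $T$ is of type (M3), so again $T\in\mathcal O$. ∎

**Lemma 3.** *Procedure 1 returns after at most $4nm+2n$ rounds.*

*Proof.* Call a round *opening* if $S$ lies in a vacant reserve. An opening round either returns or increases $|H|$ by one, and all other rounds leave $|H|$ unchanged. So there are at most $n$ opening rounds. Call any other round a *handover* if $p$ falls back, and a *trimming* round if she does not.

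Let $\Phi$ be the total number of goods held, plus $m$ times the number of attached bundles. Initially $\Phi=0$. An opening round raises $\Phi$ by at most $2m$. A handover only transfers $W_p$ from another agent to $p$, so it does not change $\Phi$. In a trimming round $S$ is on the menu, and one of the following occurs.

- The set $S$ lies in a detached bundle. It can then only be of type (M1), so that bundle is replaced by a proper subset.
- The set $S$ lies in an occupied reserve $R_j$ and $w_j(S)\ge t_j$. It can then only be of type (M2), so $W_j$ is replaced by a proper subset.
- The set $S$ lies in an occupied reserve $R_j$ and $w_j(S)<t_j$. A nonempty attached bundle is then replaced by a detached bundle with at most $m$ goods.

In each case $\Phi$ drops by at least one. Since $\Phi\geq 0$, there are at most $2nm$ trimming rounds.

Finally, count the holders $i$ with $X_i=W_i$. A handover raises this count by one, since the evicted agent $q$ held $W_p\ne W_q$. A held fallback set changes only when its holder is evicted. Hence an opening round does not lower the count, and a trimming round lowers it by at most one. The count never exceeds $n$, so there are at most $n+2nm$ handovers. ∎

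We next establish the fairness and welfare guarantees. Let $\mathbf X$ be the returned allocation. For an agent $i$, consider the last round with $p=i$, which is the round in which she takes $X_i$. Let $\mathcal O_i$ be the menu of that round, and let $S_i$ be the set selected in its line 4.

**Lemma 4.** *For every agent $i$, we have $v_i(X_i)\ge\alpha\,v_i(S_i)$, and $\mathcal O_i$ contains every proper subset of every bundle of $\mathbf X$.*

*Proof.* If $i$ did not fall back, then $X_i=S_i$. If she did, then (1) and the test in line 5 give $v_i(X_i)\ge t_i\ge\alpha v_i(S_i)$, where $t_i$ is her target at that time.

By (M1) and (M2), the menu of the final round contains all proper subsets of the $n-1$ bundles held in that round. By Lemma 2, it also contains all proper subsets of the bundle assigned in line 11, and it is contained in $\mathcal O_i$. ∎

**Lemma 5.** *The returned allocation satisfies*
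$$\prod_{i\in N}v_i(X_i)\ \ge\ (1+\alpha)^{-(n-1)}\prod_{i\in N}w_i(A_i).$$
*If $\alpha=1$, there are integers $k_i\ge0$ with $\sum_i k_i=n-1$ such that $v_i(X_i)\ge2^{-k_i}w_i(A_i)$ for every $i$.*

*Proof.* Let $d$ denote the current number of detached bundles, and consider a round that does not return. It increases $|H|$ by one if it executes line 12, and otherwise leaves $|H|$ unchanged. It increases $d$ by one if it executes line 15, and otherwise leaves $d$ unchanged. No other lines in the loop change a target. So at the start of every round,
$$\prod_{i\in N}t_i=\alpha^{d}\,(1+\alpha)^{-|H|}\prod_{i\in N}w_i(A_i). \tag{3}$$

Consider the start of the final round, when $|H|=n-1$. Targets never increase, so (1) gives $v_i(X_i)\ge t_i$ for every holder. It gives the same bound for the agent served in line 11.

We claim that each of the $d$ holders of detached bundles has $v_i(X_i)\ge t_i/\alpha$. An agent who falls back passes the test in line 13, by property 1 of Lemma 1. Her bundle is therefore attached, and it stays attached until she is evicted. So the holder of a detached bundle did not fall back when she took it. By line 5, $\alpha v_i(X_i)$ exceeded her target at that time, and hence it exceeds her current target.

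Combining these bounds with (3), we get
$$\prod_{i\in N}v_i(X_i)\ \ge\ \alpha^{-d}\prod_{i\in N}t_i\ =\ (1+\alpha)^{-(n-1)}\prod_{i\in N}w_i(A_i).$$

For $\alpha=1$, let $k_i$ be the number of executions of line 12 with $j=i$. These numbers sum to $n-1$, and the final target of $i$ is $2^{-k_i}w_i(A_i)$. ∎

**Theorem 2.** *Let $\alpha\in(0,1]$, and let $\mathbf A$ be an allocation with $\mathrm{NSW}(\mathbf A)>0$. With $w_i=v_i$ for all $i$, Procedure 1 returns an $\alpha$-EFx allocation $\mathbf X$ with*
$$\mathrm{NSW}(\mathbf X)\ge(1+\alpha)^{-(n-1)/n}\,\mathrm{NSW}(\mathbf A).$$
*If $\alpha=1$, then moreover $v_i(X_i)\ge2^{-k_i}v_i(A_i)$ for all $i$, for some integers $k_i\ge0$ that sum to $n-1$.*

*Proof.* By Lemmas 1 and 3, the procedure returns an allocation. Let $T\subsetneq X_j$ be feasible for $i$. By Lemma 4, $T\in\mathcal O_i\cap\mathcal F_i$. Since line 4 selects a most valuable set, $v_i(X_i)\ge\alpha v_i(S_i)\ge\alpha v_i(T)$. The welfare bounds are those of Lemma 5. ∎

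For two agents and $\alpha=1$, this recovers the guarantee of [9] that one agent loses nothing and the other keeps at least half of her value. For three agents, the fractions kept are at least $(1,\frac12,\frac12)$ or at least $(1,1,\frac14)$, in some order.

### 3.2 The Post-Processing Step: Procedure 2

Procedure 1 may leave valuable goods unallocated. We remove envy toward them by the method of [2, 7]. Call a set $T$ *wanted* by agent $i$ if $T\in\mathcal F_i$ and $v_i(T)>v_i(X_i)$.

**Procedure 2:** Removing envy toward the charity

```
Input: allocation X
 1  while some subset of the charity is wanted by some agent
 2      T ← an inclusion-minimal such subset; i ← an agent who wants T
 3      move X_i to the charity; X_i ← T
 4  return X
```

**Lemma 6.** *Given an $\alpha$-EFx allocation, Procedure 2 returns an $\alpha$-EFx allocation in which no agent is worse off and no agent envies the charity.*

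*Proof.* Each iteration strictly increases one agent's value and leaves the other values unchanged. There are finitely many allocations, so the procedure stops, and then no agent envies the charity. By minimality, no agent wants a proper subset of $T$, so the new bundle causes no violation of $\alpha$-EFx. The conditions for the other bundles remain valid because no value decreases. ∎

We can now prove our main result.

**Theorem 3.** *Let $n\ge2$ and $\alpha\in(0,1]$. Every $n$-agent instance with monotone subadditive valuations and downward-closed constraints, and in particular every budgeted instance, has a possibly partial allocation that is $\alpha$-EFx and $(1+\alpha)^{-(n-1)/n}$-efficient, and in which no agent envies the charity. For every $n$ and $\alpha$, no larger efficiency factor can be guaranteed, even for budgeted instances and without the condition on the charity.*

*Proof.* Let $\mathbf A$ maximize the NSW. If $\mathrm{NSW}(\mathbf A)>0$, apply Theorem 2 and then Lemma 6. Otherwise apply Lemma 6 to the empty allocation. The last claim is Theorem 1. ∎

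## 4 Computing Allocations for Budgeted Instances

In this section the instance is budgeted, with integer values, costs, and budgets written in binary. Procedure 1 has only $O(nm)$ rounds, but line 4 is a knapsack problem. For the sets in (M3) it has two constraints, namely the budget of $p$ and the target of $j$. We handle the target by rounding the accounting functions. We handle the budget by an approximation whose error is small enough to preserve EF1 exactly.

For a nonempty set $T$, let $\Delta_p(T)=\max_{g\in T}v_p(g)-\min_{g\in T}v_p(g)$, and let $\Delta_p(\emptyset)=0$. Note that $\Delta_p(T)\le v_p(T)$.

**Lemma 7.** *Fix an agent $p$, a set $G\subseteq M$, nonnegative integer weights $z(g)$ with $z(G)\le K$, and rationals $t>0$ and $\eta\in(0,1)$. Call $T\subseteq G$ admissible if $T\in\mathcal F_p$ and $z(T)<t$.*

1. *In time polynomial in the input length, $K$, and $1/\eta$, one can find an admissible set $S$ such that $v_p(S)\ge v_p(T)-\eta\,\Delta_p(T)$ for every admissible $T$.*
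2. *A most valuable admissible set can be found in time polynomial in the input length, $K$, and $B_p$. If $G\in\mathcal F_p$, the time is polynomial in the input length and $K$.*

*Proof.* For the first claim, consider each pair $a\le b$ of values that $p$ assigns to single goods of $G$, and let $G_{a,b}=\{g\in G: a\le v_p(g)\le b\}$. Put $\delta=\eta(b-a)/m$. For $g\in G_{a,b}$, let $r(g)=\lfloor (v_p(g)-a)/\delta\rfloor$ if $a<b$, and $r(g)=0$ if $a=b$. Then $0\le r(g)\le m/\eta$.

By dynamic programming over the goods, compute a subset of $G_{a,b}$ of minimum cost $c_p$ for each attainable triple $(|T|,z(T),r(T))$. There are at most $(m+1)(K+1)(m^2/\eta+1)$ triples. Return the most valuable admissible set among $\emptyset$ and the sets computed for all pairs $(a,b)$.

To verify the bound, let $T\neq\emptyset$ be admissible, and let $a$ and $b$ be the smallest and largest values of its goods. The set $T'$ computed for this pair and for the triple of $T$ has the same weight as $T$ and no larger cost. So $T'$ is admissible, and
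$$v_p(T')\ \ge\ a|T|+\delta\, r(T)\ \ge\ v_p(T)-\delta|T|\ \ge\ v_p(T)-\eta\,\Delta_p(T).$$

For the second claim, compute instead a most valuable subset of $G$ for each attainable pair $(z(T),c_p(T))$ with $c_p(T)\le B_p$. If $G\in\mathcal F_p$, the second coordinate can be dropped. ∎

We also need a polynomial-time substitute for Procedure 2. The following lemma is obtained by running the method of [11, 12] from a given allocation. We prove it in the appendix for completeness.

**Lemma 8.** *Let $0<\eta\le1/(2m)$ and $0<\gamma\le(1-\eta)^2$. Given a $\gamma$-EFx allocation of a budgeted instance, one can compute, in time polynomial in the input length and $1/\eta$, a $\gamma$-EFx allocation $\mathbf X$ such that:*

1. *no agent is worse off;*
2. *$v_i(X_i)\ge(1-\eta)^2v_i(T)$ for every agent $i$ and every subset $T\in\mathcal F_i$ of the charity;*
3. *if the given allocation is EF1, then so is $\mathbf X$.*

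**Theorem 4.** *Suppose we are given a budgeted instance, an allocation $\mathbf A$, and rationals $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. One can compute an allocation $\mathbf X$ with*
$$\mathrm{NSW}(\mathbf X)\ \ge\ (1-\varepsilon)(1+\alpha)^{-(n-1)/n}\,\mathrm{NSW}(\mathbf A)$$
*together with either one of the following guarantees.*

- *(a) The allocation is $(1-\varepsilon)\alpha$-EFx, and $v_i(X_i)\ge(1-\varepsilon)v_i(T)$ for every agent $i$ and every subset $T\in\mathcal F_i$ of the charity. If $\alpha=1$, it is also EF1, and the EF1 condition holds with the charity in place of $X_j$. The running time is polynomial in the input length and $1/\varepsilon$.*
- *(b) The allocation is $\alpha$-EFx, with no guarantee about the charity. The running time is polynomial in the input length, $1/\varepsilon$, and $\max_i B_i$. If all agents have the same cost function and the same budget, it is polynomial in the input length and $1/\varepsilon$.*

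*Proof.* Let $\eta=\min\{\varepsilon/2,\,1/(2m)\}$, so that $(1-\eta)^2\ge\max\{1-\varepsilon,\,1-1/m\}$. If $\mathrm{NSW}(\mathbf A)=0$, we use the empty allocation in place of the output of Procedure 1. Otherwise we put $\delta_j=\varepsilon v_j(A_j)/m$ and run Procedure 1 with
$$w_j(S)=\delta_j\sum_{g\in S}\left\lfloor \frac{v_j(g)}{\delta_j}\right\rfloor\qquad\text{for } S\subseteq A_j.$$
This function is additive and at most $v_j$, and $w_j(A_j)\ge(1-\varepsilon)v_j(A_j)>0$. So it is an accounting function. Lemma 5 then gives the welfare bound, whichever set of $\mathcal O\cap\mathcal F_p$ is selected in line 4.

Line 16 can be carried out by deleting goods one at a time. Targets are updated at most $2n$ times in total, so they have polynomial length. It remains to implement line 4.

The menu is a union of at most $m+n$ families of the form $\{T\subseteq G:z(T)<t\}$. For (M1) and (M2), take $G=Y\setminus\{g\}$ with zero weights and $t=1$, where $Y$ is a detached bundle or a fallback set and $g\in Y$. For (M3), take $G=R_j$, $z=w_j/\delta_j$, and $t=t_j/\delta_j$. In every family $z(G)\le m/\varepsilon$. We apply Lemma 7 to each family and select the most valuable of the resulting sets.

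For (b) we use the second part of Lemma 7. Line 4 is then exact, so the output is $\alpha$-EFx as in Theorem 2. Each set $G$ above is contained in some $A_j$. With common costs and equal budgets it is therefore feasible for every agent, which gives the faster running time.

For (a) we use the first part of Lemma 7. By Lemma 4, the output of Procedure 1 satisfies
$$v_i(X_i)\ \ge\ \alpha\big(v_i(T)-\eta\,\Delta_i(T)\big)\qquad\text{for all } i,j \text{ and all } T\subsetneq X_j \text{ with } T\in\mathcal F_i. \tag{4}$$
Since $\Delta_i(T)\le v_i(T)$, it is $(1-\varepsilon)\alpha$-EFx.

Suppose that $\alpha=1$, and let $Y\subseteq X_j$ be nonempty and feasible for $i$. Let $g^-$ and $g^+$ be a least and a most valuable good of $Y$ for $i$. Applying (4) to $T=Y\setminus\{g^-\}$, and using $\Delta_i(T)\le\Delta_i(Y)$, we get
$$v_i(X_i)\ \ge\ v_i(Y)-v_i(g^-)-\big(v_i(g^+)-v_i(g^-)\big)\ =\ v_i(Y\setminus\{g^+\}).$$
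So the output is EF1.

Finally, apply Lemma 8 with $\gamma=(1-\varepsilon)\alpha$. This preserves all of the above and gives the bound for the charity. The EF1 condition for the charity follows from $v_i(Y\setminus\{g^+\})\le(1-1/m)\,v_i(Y)\le(1-\eta)^2v_i(Y)$. ∎

## 5 Conclusion and Open Problems

For every number of agents and every $\alpha\in(0,1]$, the worst-case Nash welfare loss of the best partial $\alpha$-EFx allocation is the same with budgets as without them. It remains the same for subadditive valuations under arbitrary downward-closed constraints.

Three questions remain. First, for two agents with budgets the factor $\sqrt{1/2}$ is optimal even for EF1 [9], but Theorem 1 gives no bound for EF1. We do not know the optimal factor for EF1 with three or more budgeted agents. Second, Theorem 2 guarantees agent $i$ a $2^{-k_i}$ fraction of her value. Can this be raised to $1/(k_i+1)$, still with $\sum_ik_i=n-1$? This would not change the Nash welfare bound, but it would better protect the worst-off agent. Third, can the dependence on the size of the budgets in Theorem 4(b) be removed when the budgets differ?

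## Appendix: Proof of Lemma 8

The two kinds of update below are due to Hu, Mei, and Zhang [11]. The count of repairs by sums of consecutive values is due to Lim and Teh [12].

For $G\subseteq M$, let $Q_i(G)$ be the set that the first part of Lemma 7 returns for agent $i$ with zero weights. Its value is at least $1-\eta$ times that of any subset of $G$ that is feasible for $i$. Say that $i$ *desires* $T$ if $T\in\mathcal F_i$ and $(1-\eta)v_i(T)>v_i(X_i)$. If $i$ does not desire $Q_i(G)$, then
$$v_i(X_i)\ge(1-\eta)^2v_i(Y)\qquad\text{for all } Y\subseteq G \text{ with } Y\in\mathcal F_i. \tag{5}$$

**The updates.** Let $C$ be the current charity. If no agent $i$ desires $Q_i(C)$, we stop, and (5) gives the second claim of the lemma.

Otherwise, choose an agent $k$ who desires $T=Q_k(C)$. As long as some agent $i$ desires $Q_i(T\setminus\{g\})$ for some $g\in T$, replace $(k,T)$ by $(i,Q_i(T\setminus\{g\}))$. This ends after at most $m$ replacements. Then $k$ desires $T$, and by (5),
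$$v_i(X_i)\ge(1-\eta)^2v_i(Y)\qquad\text{for all } i \text{ and all } Y\subsetneq T \text{ with } Y\in\mathcal F_i. \tag{6}$$
We now make one of two updates.

- *Repair.* If some agent $r$ has $T\in\mathcal F_r$ and $v_r(X_r)<v_r(T)-\max_{g\in T}v_r(g)$, give her $T$ without a good that she values least.
- *Ordinary update.* Otherwise, give $T$ to $k$.

The recipient's old bundle goes to the charity, and we repeat.

**Correctness.** In both cases the recipient's value strictly increases and the other values do not change. So only the new bundle needs to be checked. By (6) and $\gamma\le(1-\eta)^2$, it causes no violation of $\gamma$-EFx. Since $(1-\eta)^2\ge1-1/m$, inequality (6) also gives the EF1 condition for every nonempty feasible $Y\subsetneq T$. The set $Y=T$ matters only in an ordinary update, and there the EF1 condition holds because no repair was available.

**Running time.** An ordinary update either makes the recipient's value positive for the first time or multiplies it by more than $1/(1-\eta)$. Any positive value of a bundle lies in an interval $[a,ma]$, where $a$ is her value for one of the $m$ goods. So each agent receives at most $m(1+\eta^{-1}\ln m)$ ordinary updates.

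Now consider a repair for agent $r$. Number the goods so that her values are $a_1\le\dots\le a_m$. Let $x$ and $y$ be the smallest and largest indices in $T$, and let $\ell=|T|-1$. The repair condition forces $\ell\ge1$. The repair moves her value from strictly below the interval
$$I=[\,v_r(T)-a_y,\ v_r(T)-a_x\,]$$
to its right endpoint.

Put $\sigma_s=a_s+\dots+a_{s+\ell-1}$. Then $\sigma_x\le v_r(T)-a_y$ and $\sigma_{y-\ell+1}\ge v_r(T)-a_x$. For $x\le s\le y-\ell$ we have
$$0\le\sigma_{s+1}-\sigma_s=a_{s+\ell}-a_s\le a_y-a_x,$$
and the right-hand side is the length of $I$. Hence some $\sigma_s$ lies in $I$, and the repair moves her value from below $\sigma_s$ to at least $\sigma_s$. There are at most $m^2$ sums of consecutive values, and her value never decreases. So she receives at most $m^2$ repairs.

Each update uses $O(nm^2)$ calls to Lemma 7, so the total time is polynomial in the input length and $1/\eta$. ∎
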